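# Robustness of Markov perfect equilibria to omitted state variables in general-sum Markov games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov game that is used as a model usually leaves out variables which the players observe but which have little effect on rewards and dynamics. A Markov perfect equilibrium (MPE) of the model is known to be an *approximate* MPE of the larger game. We ask when it is close to an *exact* MPE of the larger game, whatever the omitted variables are, and call it robust in that case.

We answer this question for almost all games. An MPE is robust if and only if it is regular in each of its auxiliary one-shot games and an explicit joint spectral radius is less than one. Equivalently, it is isolated among the subgame perfect equilibria. For patient players and positive transition probabilities, the spectral condition reduces to a simple one: at most two players ever randomize, and each is held to her minmax value on the actions in use. Failures of robustness can be severe. With two players and positive transitions, one omitted bit exposes them. For an open set of repeated games with patient players, every interior feasible and individually rational payoff is a value of the *unique* MPE of a game whose rewards are arbitrarily close to those of the model.

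## 1 Introduction

Markov games are a standard model of strategic interaction over time, and Markov perfect equilibrium (MPE) is their standard solution concept. An MPE lets the players condition on the state and on nothing else. Its predictions therefore depend on which variables the modeler includes in the state. In practice, variables whose effect on rewards and transitions is small are left out.

**Approximation of Markov games.** Whitt (1980) showed that an equilibrium of an approximate game, which may have fewer states, is an approximate equilibrium of the true game. Subramanian, Sinha and Mahajan (2021) gave explicit bounds of this kind in terms of integral probability metrics. They also asked whether the resulting value is close to the value of an exact MPE, and showed that it is for two-player zero-sum games. Ishibashi et al. (2025) study state aggregation in the zero-sum case.

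For general-sum games, the closest result is due to Doraszelski and Escobar (2010). In almost every game, every MPE moves continuously under small perturbations of the game. These perturbations keep the state space fixed.

**Omitted state variables.** We ask which equilibria survive when the true game may have more states than the model. We obtain four results.

1. For almost all games, we characterize these equilibria by a spectral condition (Theorem 1). They are exactly the MPEs that are isolated among all subgame perfect equilibria.
2. For patient players and positive transitions, we characterize them by the form of their randomization (Theorem 2). In particular, an MPE in which three players randomize, even at different states, does not survive.
3. With two players and positive transitions, it is enough to test a single omitted bit (Theorem 3).
4. For two-player repeated games with a unique, regular MPE, we prove a dichotomy. Either the MPE survives at every discount factor, or a folk theorem holds for *unique* MPEs of arbitrarily close games (Theorem 4).

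**Other notions of robustness.** Maskin and Tirole (2001) allow payoff perturbations to enlarge the payoff-relevant state, and show that MPEs of generic finite-horizon games survive. Our question is a stationary, infinite-horizon counterpart of theirs, and its answer is different. Kajii and Morris (1997), Chassang and Takahashi (2011) and Bhaskar et al. (2013) perturb games by private information. Weinstein and Yildiz (2013) obtain a folk theorem for unique predictions by perturbing higher-order beliefs. In our setting all information is public, and the rewards are uniformly close to those of the model.

Several of our tools come from elsewhere. Zinkevich et al. (2006) observed that value iteration need not converge to an MPE. Barthélemy and Marx (2019) use a similar spectral radius to study determinacy in linear regime-switching models. We also adapt the principle of linearized instability (Henry, 1981), extremal norms (Protasov, 1997), semi-algebraic genericity arguments (Blume and Zame, 1994), and decomposition on half-spaces (Fudenberg et al., 1994).

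**Organization.** Sec. 2 gives the model and the main results. Sec. 3 collects background, and Sec. 4 contains the proofs. Sec. 5 gives examples and Sec. 6 concludes.

**Notation.** We write $\|\cdot\|$ for the supremum norm over all arguments and coordinates, $|\cdot|$ for the Euclidean norm, $e_i$ for a unit vector, and $\operatorname{spr}$ for the spectral radius. We set $\operatorname{span}(f)=\max f-\min f$ and $Pf(s,a)=\sum_{s'}P(s'|s,a)f(s')$. Superscripts index players. "Almost every" and "null" refer to Lebesgue measure.

## 2 System model and main results

### 2.1 Markov games and their extensions

A Markov game $\mathscr G$ has $N\ge2$ players, a finite state space $\mathcal S$, a finite set of action profiles $\mathcal A=\prod_i\mathcal A^i$, a transition kernel $P$, rewards $r:\mathcal S\times\mathcal A\to\mathbb R^N$, and a discount factor $\gamma\in(0,1)$. Values are normalized by $1-\gamma$. Given $V:\mathcal S\to\mathbb R^N$, the *auxiliary game* at $s$ is the one-shot game

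$$Q_s(a)=(1-\gamma)r(s,a)+\gamma PV(s,a).\tag{1}$$

A stationary profile $\pi$ is an MPE with value $V$ if and only if each $\pi_s$ is a Nash equilibrium of $Q_s$ with payoff vector $V(s)$ (Filar and Vrieze, 1996).

Let $\mathcal H_k$ be the set of histories $h=(s_0,a_0,\dots,a_{k-1},s_k)$, with any initial state, and write $s(h)=s_k$. By the one-shot deviation principle, subgame perfect equilibria are characterized in the same way as MPEs, with a bounded function of the history in place of $V$.

**Definition 1.** A *$\delta$-extension* of $\mathscr G$ is a Markov game with the same players, actions and discount factor, a finite state space $\mathcal X$, a kernel $\tilde P$ and rewards $\tilde r$, together with an onto map $\phi:\mathcal X\to\mathcal S$, such that for all $x$ and $a$:

1. $\|\tilde r(x,a)-r(\phi(x),a)\|\le\delta$;
2. the image of $\tilde P(\cdot|x,a)$ under $\phi$ is within total variation distance $\delta$ of $P(\cdot|\phi(x),a)$.

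The typical case is $x=(s,z)$, where $z$ is the omitted variable. Its dynamics are unrestricted.

**Definition 2.** Let $\pi$ be an MPE of $\mathscr G$ with value $V$.

- It is *robust* if for every $\eta>0$ there is $\delta>0$ such that every $\delta$-extension has an MPE whose value satisfies $\|\tilde V-V\circ\phi\|\le\eta$.
- It is *strongly robust* if there are $C,\delta_0>0$ such that every $\delta$-extension with $\delta\le\delta_0$ has an MPE with $\|\tilde\pi-\pi\circ\phi\|+\|\tilde V-V\circ\phi\|\le C\delta$.
- It is *isolated* if, for some $\eta>0$, no other subgame perfect equilibrium $\sigma$ of $\mathscr G$ satisfies $\|\sigma(h)-\pi_{s(h)}\|\le\eta$ for all $h$.

### 2.2 The amplification rate of an equilibrium

Let $p$ be a Nash equilibrium of a one-shot game $q:\mathcal A\to\mathbb R^N$. Let $T_i$ be the space of vectors that are supported on $\operatorname{supp}p^i$ and sum to zero, and let $\Pi_i$ be the orthogonal projection onto $T_i$. Let $H:\bigoplus_iT_i\to\bigoplus_iT_i$ be the derivative at $p$ of the map $p'\mapsto(\Pi_i\,q^i(\cdot,p'^{-i}))_i$. Its diagonal blocks vanish.

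The equilibrium is *regular* if all unused actions are strictly suboptimal and $H$ is invertible. By the implicit function theorem, every game $q'$ near $q$ then has exactly one equilibrium $\mathsf p(q')$ near $p$. This equilibrium is regular, has the same supports as $p$, and is analytic in $q'$.

Let $\nu(q')$ be its payoff vector, and define the $N\times N$ matrices $J(a)=\partial\nu/\partial q(a)$. Adding constants to the payoffs does not move the equilibrium, so $\sum_aJ(a)=I$.

**Definition 3.** An MPE $\pi$ is *stage-regular* if each $\pi_s$ is a regular equilibrium of $Q_s$. In that case, write $\mathsf p_s,\nu_s,J_s$ for the objects above. For $h\in\mathcal H_k$, let

$$M_h=\gamma^k\Big(\prod_{t<k}P(s_{t+1}|s_t,a_t)\Big)J_{s_0}(a_0)\cdots J_{s_{k-1}}(a_{k-1}).$$

The *amplification rate* of $\pi$ is

$$\varrho=\lim_{k\to\infty}g_k^{1/k},\qquad g_k=\max_{s,i}\sum_{h\in\mathcal H_k:\,s_0=s}\ \sum_j|M_h^{ij}|.\tag{2}$$

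We have $g_0=1$ and $g_{k+l}\le g_kg_l$. Hence the limit exists and $g_k\ge\varrho^k$.

When at most two players randomize, $\varrho$ is an ordinary eigenvalue.

**Proposition 1.** *Let $\pi$ be stage-regular, and suppose that no player other than 1 and 2 randomizes at any state. For $i\in\{1,2\}$ and each $s$, there is a unique vector $y^i_s$, supported on $\operatorname{supp}\pi^i_s$ and summing to one, such that $\sum_{a^i}y^i_s(a^i)Q^i_s(a^i,a^{-i})$ is constant over $a^{-i}\in\operatorname{supp}\pi_s^{-i}$. Moreover, $\varrho=\max_{i\in\{1,2\}}\operatorname{spr}(B^i)$, where*

$$B^i(s,s')=\gamma\sum_a|y^i_s(a^i)|\,\pi_s^{-i}(a^{-i})\,P(s'|s,a).\tag{3}$$

*Finally, $y^i_s\ge0$ if and only if $V^i(s)$ is the minmax value of the matrix $Q^i_s$ restricted to the supports.*

**Definition 4.** An MPE is a *duel* if, after relabeling the players, it satisfies the hypotheses of Proposition 1 and all $y^i_s$ are nonnegative.

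Strict pure MPEs are duels.

### 2.3 Characterization of robust equilibria

**Theorem 1.** *Fix the players, states, actions and $P$. For almost every $(r,\gamma)$, the following are equivalent for every MPE $\pi$:*

- *(a) $\pi$ is robust;*
- *(b) $\pi$ is strongly robust;*
- *(c) $\pi$ is isolated;*
- *(d) $\pi$ is stage-regular and $\varrho<1$.*

*In every game, (d) implies (a)–(c), and the MPE in (b) can be chosen so that*

$$\|\tilde V-V\circ\phi\|\le\frac{2\beta g_1}{\gamma}\Big(\sum_{k\ge0}g_k\Big)\delta,\qquad\beta=1-\gamma+\gamma\max_i\operatorname{span}(V^i).\tag{4}$$

**Theorem 2 (Patient players).** *Every duel is strongly robust. Conversely, suppose that all transition probabilities are positive. For almost every $r$ there is $\bar\gamma<1$ such that, for all $\gamma\in(\bar\gamma,1)$, every robust MPE is a duel.*

### 2.4 Equilibria that are not robust

**Theorem 3 (One omitted bit).** *Suppose that $N=2$ and all transition probabilities are positive. For almost every $(r,\gamma)$ and every MPE that is not robust, there is $\eta>0$ with the following property. For every $\delta>0$, some $\delta$-extension with state space $\mathcal S\times\{0,1\}$ has no MPE with $\|\tilde V-V\circ\phi\|\le\eta$.*

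Next consider a two-player game with one state, that is, a repeated game. Let $m^i$ be player $i$'s minmax value in mixed actions. The set of feasible and individually rational payoffs is

$$\mathcal F=\{u\in\operatorname{conv}r(\mathcal A):u^i\ge m^i,\ i=1,2\}.$$

Suppose that $r$ has a unique Nash equilibrium and that it is regular. Then $\mathscr G$ has a unique MPE, and $\varrho=\gamma\kappa$, where $\kappa=\max_i\sum_{a^i}|y^i(a^i)|$. If $\kappa=1$, the MPE is a duel and is robust for every $\gamma$. Otherwise, we have the following.

**Theorem 4 (Folk theorem for unique equilibria).** *Suppose that $\kappa>1$. Then $\mathcal F$ has nonempty interior. For every interior point $w_*$ there is $\bar\gamma<1$ such that, for all $\gamma\in(\bar\gamma,1)$ and all $\delta>0$, some $\delta$-extension has exactly one MPE, and its value at some state is $w_*$.*

See Secs. 3 and 4 for the proofs.

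### 2.5 Discussion of the results

**Remark 1.** The threshold $\bar\gamma$ in Theorem 4 does not depend on $\delta$. If $\delta$ is much larger than $1-\gamma$, a permanent bonus of $\delta$ outweighs any one-period gain, and it is no surprise that behavior changes. The theorem lets $\delta\to0$ at a fixed discount factor.

**Remark 2.** The condition $\kappa>1$, together with uniqueness and regularity, defines an open set of stage games. In fact, for every $\gamma\in(0,1)$ there is a nonempty open set of games with no robust MPE (Sec. 5.1). Thus the generic stability result of Doraszelski and Escobar (2010) does not extend to omitted variables.

**Remark 3.** Definition 2 requires the equilibrium of the extension to be Markov in the true state $x$. This is the relevant test if MPE is taken as the theory of behavior in both games. The negative results make no claim about history-dependent equilibria of the extension.

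## 3 Background on matrix products and one-shot games

### 3.1 Products of matrices

For a finite family $(F_j)$ of square matrices, let

$$R=\lim_k\Big(\sum_{j_1,\dots,j_k}\|F_{j_1}\cdots F_{j_k}\|\Big)^{1/k}.$$

We use two known facts (Feng and Shmerkin, 2014; Morris, 2016, Theorem 2.1 and Proposition 2.5).

- **(F1)** $R$ is a continuous function of the matrices.
- **(F2)** If the matrices are simultaneously block triangular, deleting the off-diagonal blocks does not change $R$. Hence $R$ is the largest of its values on the diagonal blocks.

The rate $\varrho$ is the value of $R$ for the family $\gamma P(s'|s,a)\,e_se_{s'}^\top\otimes J_s(a)$.

### 3.2 Regular equilibria

For a stage-regular MPE, there are $\eta_0,c>0$ such that, whenever $\|E\|,\|E'\|\le\eta_0$,

$$\begin{gathered}\nu_s(Q_s+E)=V(s)+\sum_aJ_s(a)E(a)+\omega_s(E),\qquad\omega_s(0)=0,\\ \|\omega_s(E)-\omega_s(E')\|\le c\max(\|E\|,\|E'\|)\,\|E-E'\|.\end{gathered}\tag{5}$$

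*Proof of Proposition 1.* Fix $s$ and drop it from the notation. View $Q^1$ as a matrix indexed by the supports of players 1 and 2. Since $H$ is invertible with zero diagonal blocks, $H_{12}$ and $H_{21}$ are invertible. The condition on $y^1$ reads

$$H_{12}^\top(y^1-\pi^1)=-\Pi_2(Q^1)^\top\pi^1,\tag{6}$$

so it has a unique solution. Averaging against $\pi^2$ shows that the constant is $V^1$. The same holds for player 2.

At $p'=\mathsf p(Q+E)$, every action in player $i$'s support earns $\nu^i(Q+E)$. Averaging with the weights $y^i$ gives the exact identity

$$\nu^i(Q+E)=V^i+\sum_ay^i(a^i)\,p'^{-i}(a^{-i})\,E^i(a),\qquad i\in\{1,2\}.\tag{7}$$

So row $i\le2$ of $J(a)$ is $y^i(a^i)\pi^{-i}(a^{-i})e_i^\top$. The payoffs of a player $j>2$ do not move the equilibrium, so column $j$ is $\pi(a)e_j$. Thus all the matrices $J_s(a)$ are lower triangular.

The diagonal entry $i\le2$ contributes $\operatorname{spr}(B^i)$, which is at least $\gamma$ because the row sums of $B^i$ are. Each other diagonal entry contributes $\gamma$. The formula for $\varrho$ follows from (F2).

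If $y^i\ge0$, then $y^i$ guarantees $V^i$ on the supports, and $\pi^{-i}$ holds player $i$ to $V^i$. Conversely, if $V^i$ is the minmax value, then $\pi^{-i}$ is an optimal strategy of the minimizer with full support. Every optimal strategy of player $i$ then equalizes her payoff across that support, so it equals $y^i$. ∎

The definition of $\varrho$ and this proof apply to any family $(q_s,\pi_s)_s$ of one-shot games with regular equilibria, and also to $\gamma=1$. We write $\varrho^\circ$ for the rate at $\gamma=1$, so that $\varrho=\gamma\varrho^\circ$. Neither $J$ nor $y$ changes when the game is multiplied by a positive number or a constant vector is added to it.

### 3.3 Generic one-shot games

We use the following facts on semi-algebraic sets and maps (Bochnak et al., 1998).

- A subset of $\mathbb R^n$ is null exactly when its dimension is less than $n$.
- For nonempty $Y$, the set $\overline Y\setminus Y$ has smaller dimension than $Y$.
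- Maps do not raise dimension, and maps with finite fibers preserve it.
- A map from a set of dimension at most $n$ to $\mathbb R^n$ has finite fibers outside a null set.

Let $D=N|\mathcal A|$. Let $\mathcal O\subset\mathbb R^D$ be the semi-algebraic set of one-shot games whose equilibria are all regular and have pairwise distinct payoff vectors.

The complement of $\mathcal O$ is null. Indeed, almost every game has finitely many equilibria, all regular (Harsanyi, 1973). A *side payment* adds $\sum_{j\ne i}c^{ij}(a^j)$ to each $q^i(a)$, and changes neither the equilibria nor $H$. If two equilibria differ for player $j$, then the difference of their payoffs for a player $i\ne j$ is a nonconstant affine function of $c^{ij}$. The claim follows from Fubini's theorem.

**Lemma 1.** *Let $v$ be the payoff of an equilibrium $p$ of $q\in\mathcal O$. If $(q',v')$ is close enough to $(q,v)$ and $v'$ is an equilibrium payoff of $q'$, then $v'=\nu(q')$.*

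*Proof.* The profile $p$ is the only equilibrium of $q$ with payoff $v$. By compactness, any equilibrium of $q'$ with payoff $v'$ is close to $p$, so it equals $\mathsf p(q')$. ∎

Let $\mathcal W$ be the closed set of pairs $(q,v)$ such that $v$ is an equilibrium payoff of $q$. The graph of the Nash correspondence is homeomorphic to $\mathbb R^D$ (Kohlberg and Mertens, 1986), so $\dim\mathcal W\le D$. Let $\mathcal W_{\mathcal O}$ be the part of $\mathcal W$ with $q\in\mathcal O$.

Let $\mathcal Z$ consist of the pairs $(q,v)\in\mathcal W$ with $q\notin\mathcal O$ such that either $(q,v)\in\overline{\mathcal W_{\mathcal O}}$, or $v$ is the payoff of an isolated Nash equilibrium of $q$. Pairs of the first kind lie in $\overline{\mathcal W_{\mathcal O}}\setminus\mathcal W_{\mathcal O}$. Pairs of the second kind have finite fibers over the complement of $\mathcal O$. Hence $\dim\mathcal Z<D$.

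## 4 Proof of the main results

### 4.1 Road map of the proof

An omitted variable can attach a different error in the continuation value to each history. The number $g_k$ is the largest first-order effect of such errors after $k$ steps of backward induction. If $\varrho<1$, the effects are summable and a contraction argument applies (Sec. 4.2). If $\varrho>1$, we choose their signs so that they grow to a fixed size (Sec. 4.3). A dimension count deals with the remaining cases (Sec. 4.4).

For Theorem 2, we show that $\varrho^\circ\le1$ forces the matrices $J_s(a)$ to be simultaneously triangularizable, which generically fails when three players randomize. For Theorem 3, we tune one bit so that the equilibrium conditions have a fold. For Theorem 4, we amplify a small error until it is large enough to provide strict incentives.

### 4.2 The case $\varrho<1$

**Proposition 2.** *A stage-regular MPE with $\varrho<1$ is strongly robust, satisfies (4), and is isolated.*

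*Proof.* Let $\Lambda=\sum_kg_k<\infty$ and fix a $\delta$-extension. Define a kernel $\bar P$ on $\mathcal X$ as follows. Draw $s'$ from $P(\cdot|\phi(x),a)$, and then draw $x'$ from $\tilde P(\cdot|x,a)$ conditioned on $\phi(x')=s'$. If that event has probability zero, use any point of $\phi^{-1}(s')$. Each row of $\bar P$ is within total variation distance $\delta$ of the corresponding row of $\tilde P$.

For $d:\mathcal X\to\mathbb R^N$, let

$$(Ld)(x)=\gamma\sum_aJ_{\phi(x)}(a)\,\bar Pd(x,a).$$

Then $(L^kd)(x)=\sum_hM_h\bar d_{x,h}$, where $h\in\mathcal H_k$ starts at $\phi(x)$ and each $\bar d_{x,h}$ is an average of values of $d$. So the operator norm of $L^k$ is at most $g_k$, and that of $(I-L)^{-1}$ is at most $\Lambda$.

With continuation values $V\circ\phi+d$, the auxiliary game at $x$ is $Q_{\phi(x)}+E_x(d)$, where

$$E_x(d)(a)=b(x,a)+\gamma\tilde Pd(x,a),\qquad\|b\|\le\beta\delta.$$

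By (5), the profile $\tilde\pi_x=\mathsf p_{\phi(x)}(Q_{\phi(x)}+E_x(d))$ is an MPE with value $V\circ\phi+d$ provided that $d=Ld+\mathcal R(d)$, where

$$\mathcal R(d)(x)=\sum_aJ_{\phi(x)}(a)\big[b+\gamma(\tilde P-\bar P)d\big](x,a)+\omega_{\phi(x)}(E_x(d)).$$

On the ball $\|d\|\le2\Lambda\beta\delta g_1/\gamma$, the map $\mathcal R$ is bounded by $\beta\delta g_1/\gamma+O(\delta^2)$ and has Lipschitz constant $O(\delta)$. The constants do not depend on the extension. For small $\delta$, the map $(I-L)^{-1}\mathcal R$ is therefore a contraction of this ball. Its fixed point gives (4) and strong robustness.

Now let $\sigma$ be a subgame perfect equilibrium within $\eta$ of $\pi$. Its continuation values are $V(s(h))+d(h)$ with $\|d\|=O(\eta)$. Use the notation above with the histories as states, so that $b=0$ and $\bar P=\tilde P$. For small $\eta$, local uniqueness gives $\sigma(h)=\mathsf p_{s(h)}(Q_{s(h)}+E_h(d))$. Hence $\|d\|\le\Lambda c\|d\|^2$, which forces $d=0$ and $\sigma=\pi$. ∎

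### 4.3 The case $\varrho>1$

**Proposition 3.** *A stage-regular MPE with $\varrho>1$ is not isolated. If, in addition, every $Q_s$ lies in $\mathcal O$ and $\mathscr G$ has finitely many MPE values, then it is not robust.*

*Proof.* For $f:\mathcal H_{m+1}\to\mathbb R^N$ and $h\in\mathcal H_m$ with $s=s(h)$, let $E_h(f)(a)=\gamma\sum_{s'}P(s'|s,a)f(h,a,s')$, and define

$$Lf(h)=\sum_aJ_s(a)E_h(f)(a),\qquad\Psi f(h)=\nu_s(Q_s+E_h(f))-V(s).$$

Then $\|\Psi f-Lf\|\le c\|f\|^2$ for $\|f\|\le\eta_0$. The operator norm of $L^j$ is at most $g_j$, with equality when it acts on functions on $\mathcal H_j$.

Choose $\zeta\in(\sqrt\varrho,\varrho)$, so that $C_0=\sum_{m\ge0}g_m\zeta^{-2(m+1)}$ is finite. Since $g_k\zeta^{-k}\to\infty$, there are infinitely many $k$ such that $g_j\zeta^{-j}\le g_k\zeta^{-k}$ for all $j\le k$.

Fix a small $\eta\le\min\{\eta_0/2,\,1/(8cC_0)\}$. For such a $k$, choose $f$ on $\mathcal H_k$ with $\|f\|=\eta/g_k$ and $\|L^kf\|=\eta$. Then $\|L^jf\|\le\eta\zeta^{j-k}$ for $j\le k$.

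We claim that $\|\Psi^jf\|\le2\eta\zeta^{j-k}$ for $j\le k$. If this holds at all steps before $j$, then

$$\|\Psi^jf-L^jf\|\le\sum_{l<j}g_{j-1-l}\,c\,\|\Psi^lf\|^2\le4cC_0\eta^2\zeta^{2(j-k)}\le\tfrac12\eta\zeta^{j-k}.$$

This proves the claim by induction. It also gives

$$\|\Psi^kf\|\ge\eta/2.\tag{8}$$

*The MPE is not isolated.* Let $d_k=\Psi^{k-m}f$ on $\mathcal H_m$ for $m\le k$. A diagonal subsequence converges pointwise to a function $d$ on all histories, with $d=\Psi d$ and $\|d\|\le2\eta$. By (8), $d$ is nonzero on $\mathcal H_0$. So $\sigma(h)=\mathsf p_{s(h)}(Q_{s(h)}+E_h(d))$ is a subgame perfect equilibrium that differs from $\pi$ and lies within $O(\eta)$ of it. Here $\eta$ can be arbitrarily small.

*The MPE is not robust.* Consider the extension whose state records the history up to time $k$. On reaching $h\in\mathcal H_k$, play continues from state $s(h)$ in a separate copy of $\mathscr G$ with rewards $r+f(h)$. This is a finite $(\eta/g_k)$-extension, and $g_k\to\infty$.

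Suppose that it has an MPE with $\|\tilde V-V\circ\phi\|\le\eta/4$. On the copy attached to $h$, the function $\tilde V-f(h)$ is an MPE value of $\mathscr G$ within $2\eta$ of $V$. For small $\eta$, it therefore equals $V$. Lemma 1 and backward induction now give $\tilde V-V=\Psi^kf$ on $\mathcal H_0$, contradicting (8). None of the requirements on $\eta$ depends on $k$. ∎

### 4.4 Proof of Theorem 1

Fix a state $o$. Given an MPE, rescale its auxiliary games and values:

$$q_s=\frac{Q_s-\gamma V(o)}{1-\gamma},\qquad v_s=\frac{V(s)-\gamma V(o)}{1-\gamma}.$$

This preserves membership in $\mathcal O$, $\mathcal W$ and $\mathcal Z$, and $v$ determines $V$. By (1), we have $r=\Phi_\gamma(q,v)$, where

$$\Phi_\gamma(q,v)(s,a)=q_s(a)-\gamma\sum_{s'}P(s'|s,a)(v_{s'}-v_o).$$

We regard $\Phi_\gamma$ as a map on $\mathcal W^{\mathcal S}$, for $\gamma\in(0,1]$. Call $(r,\gamma)$ *nondegenerate* if $\Phi_\gamma^{-1}(r)$ is finite and none of its points has a component $(q_s,v_s)$ in $\mathcal Z$.

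**Lemma 2.**

1. *For each $\gamma\in(0,1]$, the pair $(r,\gamma)$ is nondegenerate for almost every $r$. For almost every $r$, it is nondegenerate for all but finitely many $\gamma$.*
2. *If $\mathcal Y\subset\mathcal O^{\mathcal S}$ is null, then for almost every $r$ no point of $\Phi_1^{-1}(r)$ has $q\in\mathcal Y$. If $\mathcal Y\subset\mathcal O^{\mathcal S}\times(0,1)$ is null, then for almost every $(r,\gamma)$ no point of $\Phi_\gamma^{-1}(r)$ has $(q,\gamma)\in\mathcal Y$.*

*Proof.* The space of rewards has dimension $D|\mathcal S|$, while $\dim\mathcal W\le D$ and $\dim\mathcal Z<D$. This gives the first assertion. The degenerate pairs thus form a null semi-algebraic set. Almost all of its sections at fixed $r$ are null semi-algebraic subsets of the line, and hence finite.

For part 2, cover $\mathcal W_{\mathcal O}$ by countably many graphs of the analytic maps $\nu$. Along these graphs, $q\mapsto\Phi_1$ and $(q,\gamma)\mapsto(\Phi_\gamma,\gamma)$ are smooth maps between spaces of equal dimension. They send null sets to null sets. ∎

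**Lemma 3.** *Let $(r,\gamma)$ be nondegenerate with $\gamma<1$. An MPE with $Q_s\notin\mathcal O$ for some $s$ is neither isolated nor robust.*

*Proof.* We have $(Q_s,V(s))\notin\mathcal Z$. So $Q_s$ has other equilibria arbitrarily close to $\pi_s$. Playing one of them at the initial history $(s)$, and following $\pi$ everywhere else, is subgame perfect. Thus $\pi$ is not isolated.

There is also $\eta>0$ such that no game in $\mathcal O$ within $\eta$ of $Q_s$ has an equilibrium payoff within $\eta$ of $V(s)$. Decrease $\eta$ so that $V$ is the only MPE value within $\eta$ of $V$.

Add one state $x$ with $\phi(x)=s$, transitions $P(\cdot|s,a)$ into the original states, and rewards $r(s,\cdot)+E$. Since $\mathcal O$ is dense, we can take $E$ arbitrarily small with $Q_s+(1-\gamma)E\in\mathcal O$. An MPE value of this extension within $\eta$ of $V\circ\phi$ would equal $V$ on $\mathcal S$. Its value at $x$ would then be an equilibrium payoff of $Q_s+(1-\gamma)E$, a contradiction. ∎

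We now prove Theorem 1. By Proposition 2, (d) implies (b) and (c), and clearly (b) implies (a).

For each $q\in\mathcal O^{\mathcal S}$, only finitely many $\gamma$ satisfy $\gamma\varrho^\circ=1$ for some choice of equilibria. Such pairs $(q,\gamma)$ form a measurable set by (F1), and hence a null set. By Lemma 2, almost every $(r,\gamma)$ is nondegenerate and has $\varrho\ne1$ at every MPE whose auxiliary games all lie in $\mathcal O$.

If (d) fails in such a game, then either some $Q_s\notin\mathcal O$, or all $Q_s\in\mathcal O$ and $\varrho>1$. By Lemma 3 or Proposition 3, both (a) and (c) fail. ∎

### 4.5 Proof of Theorem 2

For a duel, each $B^i/\gamma$ is a stochastic matrix. So $\varrho=\gamma$, and Proposition 2 applies. For the converse, let $\epsilon=|\mathcal S|\min P(s'|s,a)\in(0,1]$.

**Lemma 4.** *If all transition probabilities are positive and $\varrho^\circ\le1$, then the matrices $J_s(a)$ are simultaneously triangularizable.*

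*Proof.* Put the matrices in block triangular form with irreducible diagonal blocks. Each block family satisfies $\sum_aJ_s(a)=I$ and, by (F2), $\varrho^\circ\le1$. It suffices to show that an irreducible family with these properties is one-dimensional.

Take $\gamma=1$. For $\zeta>1$, define norms on row vectors by

$$n_s^\zeta(\lambda)=\sum_{k\ge0}\zeta^{-k}\sum_{h\in\mathcal H_k:\,s_0=s}|\lambda M_h|.$$

They satisfy $\sum_{a,s'}P(s'|s,a)\,n^\zeta_{s'}(\lambda J_s(a))\le\zeta n_s^\zeta(\lambda)$. Divide them by their common maximum on the unit sphere, and let $\zeta\downarrow1$ along a subsequence. We obtain seminorms $n_s$, not all zero, such that

$$\sum_{a,s'}P(s'|s,a)\,n_{s'}(\lambda J_s(a))\le n_s(\lambda).\tag{9}$$

Let $n$ be the largest seminorm below all the $n_s$, let $\bar n$ be their average, and let $n'=\epsilon\bar n+(1-\epsilon)n$. Then $\sum_{s'}P(s'|s,a)n_{s'}\ge n'$. By (9) and the triangle inequality,

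$$n_s(\lambda)\ge\sum_an'(\lambda J_s(a))\ge n'(\lambda).$$

Hence $n\ge n'$, so $n\ge\bar n$, and therefore $n_s=n$ for all $s$.

Now (9) reads $\sum_an(\lambda J_s(a))\le n(\lambda)$. The kernel of $n$ is a proper invariant subspace, so $n$ is a norm. Let $\lambda$ be an extreme point of its unit ball. We have $\lambda=\sum_a\lambda J_s(a)$, and the norms of the summands add up to one. So every $\lambda J_s(a)$ is a multiple of $\lambda$. By irreducibility, the dimension is one. ∎

**Lemma 5.** *For almost every $q\in\mathcal O^{\mathcal S}$, the following hold for every choice of equilibria $\pi_s$ of $q_s$.*

1. *If at least three players randomize at some state (not necessarily the same one), then the $J_s(a)$ are not simultaneously triangularizable.*
2. *Otherwise, every $y^i_s$ is nonzero at each action in $\operatorname{supp}\pi^i_s$.*

See Appendix A for the proof.

By Lemmas 2 and 5, almost every $r$ has two properties. First, $(r,\gamma)$ is nondegenerate for $\gamma=1$ and for all $\gamma$ close to 1. Second, the conclusions of Lemma 5 hold at every point of $\Phi_1^{-1}(r)$ with $q\in\mathcal O^{\mathcal S}$.

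Fix such an $r$. Suppose that $\gamma_n\to1$ and that $\pi_n$ is a robust MPE at $\gamma_n$ which is not a duel. For large $n$, Lemma 3 and Proposition 3 show that all its auxiliary games lie in $\mathcal O$ and that $\gamma_n\varrho^\circ(\pi_n)\le1$.

The transition matrix of any profile contracts spans by the factor $1-\epsilon$. Hence $\operatorname{span}(V_n^i)\le(1-\gamma_n)\operatorname{span}(r^i)/\epsilon$, and the rescaled pairs $(q_n,v_n)$ are bounded. Pass to a subsequence along which $(q_n,v_n,\pi_n)\to(q,v,\pi)$.

Then $\Phi_1(q,v)=r$, and each $(q_s,v_s)$ lies in $\overline{\mathcal W_{\mathcal O}}\setminus\mathcal Z$. Thus $q_s\in\mathcal O$ and $\pi_s$ is regular. For large $n$, the profile $\pi_n$ has the same supports as $\pi$, and its matrices $J_s(a)$ converge to those of $\pi$. By (F1), $\varrho^\circ(\pi)\le1$.

By Lemmas 4 and 5, at most two players randomize under $\pi$, and the $y^i_s$ have no zero entries on the supports. At $\gamma=1$, the matrix $B^i$ is positive, has row sums $\sum_{a^i}|y^i_s(a^i)|\ge1$, and has spectral radius at most one. By the Perron–Frobenius theorem, all its row sums equal one. So each $y^i_s$ is strictly positive on the support. By (6), the same holds for $\pi_n$ when $n$ is large. Then $\pi_n$ is a duel, a contradiction. ∎

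### 4.6 Proof of Theorem 3

Take $(r,\gamma)$ as in Sec. 4.4. If some $Q_s\notin\mathcal O$, use the extension of Lemma 3, with an unperturbed transient duplicate of every other state. Otherwise, we may assume that $\varrho=\operatorname{spr}(B^1)>1$.

For $\theta:\mathcal S\times\mathcal A\to\mathbb R$, let

$$B_\theta(s,s')=\gamma\sum_ay^1_s(a^1)\pi^2_s(a^2)\,\theta(s,a)P(s'|s,a).$$

Write $B_{\mathbf 1}$ for the case $\theta\equiv1$. For fixed $q$ and equilibria, $\det(I-B_{\mathbf 1})$ is a polynomial in $\gamma$ with constant term one. By Lemma 2, we may assume that it is nonzero.

Player 2's mixed action is determined by player 1's indifference conditions, so $\nu_s^1$ depends only on player 1's payoffs. By (7), its quadratic term at a perturbation matrix $E$ is

$$\psi_s(E)=-(y^1_s)^\top E\,H_{12}^{-1}\Pi_1E\pi^2_s.$$

*Choice of $\theta$.* Start from $\theta(s,a)=\operatorname{sign}(y^1_s(a^1))/\varrho$. Then $B_\theta=B^1/\varrho$ is positive, and $B_\theta u=u$ for some vector $u>0$.

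Let $o$ be a state at which the players randomize. Vary $\theta(o,\cdot)$ slightly, subject to $B_\theta u=u$. The matrix $B_\theta$ stays positive, so 1 remains a simple eigenvalue. Its left eigenvector $\ell>0$, normalized by $\ell(o)=1$, is affine in $\theta(o,\cdot)$. This is because its other entries solve a fixed nonsingular linear system whose right-hand side is taken from row $o$.

Put $E_s(a)=\gamma\theta(s,a)Pu(s,a)$ and $c_2=\sum_s\ell(s)\psi_s(E_s)$. The matrix $E_o$ ranges over an open subset of a hyperplane parallel to $\{E:(y^1_o)^\top E\pi^2_o=0\}$, and $c_2$ equals $\psi_o(E_o)$ plus an affine function of $E_o$.

The form $\psi_o$ does not vanish on this subspace. To see this, take $E=f\mathbf 1^\top+\mathbf 1f'^\top$ with $y^1_o\cdot f=0$, $\Pi_1f\ne0$ and $\pi_o^2\cdot f'=0$. Then $\psi_o(E)=-f'\cdot H_{12}^{-1}\Pi_1f$, which is nonzero for a suitable $f'$. So we can fix $\theta$ with $\|\theta\|<1$ and $c_2\ne0$.

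*The extension.* Choose $b\in(\|\theta\|,1)$ and encode the bit as $z\in\{1,-b\}$. Draw the next bit independently of $s'$, with mean $\theta(s,a)z$. Add $tz$ to player 1's reward, where $0<|t|\le\delta$ and $tc_2>0$.

Suppose that an MPE has value within $\eta$ of $V\circ\phi$, with $\eta$ and $t$ small. Write player 1's value as $V^1(s)+d_0(s)+zd_1(s)$, and put $\alpha=\|d_0\|+\|d_1\|=O(\eta)$. By Lemma 1,

$$d_0+zd_1=(1-\gamma)tz+B_{\mathbf 1}d_0+zB_\theta d_1+\psi(\gamma Pd_0+z\gamma\theta Pd_1)+O(\alpha^3).\tag{10}$$

Compare the coefficients of $1$ and $z$. We get $d_0=O(\alpha^2)$ and $(I-B_\theta)d_1=(1-\gamma)t\mathbf 1+O(\alpha^2)$. Multiplying by $\ell$ gives $t=O(\alpha^2)$. Hence $d_1=\tau u+O(\alpha^2)$ for a scalar $\tau$ of the same order as $\alpha$.

Since $z^2=(1-b)z+b$, multiplying the coefficient of $z$ in (10) by $\ell$ yields

$$0=(1-\gamma)\,t\,(\ell\cdot\mathbf 1)+(1-b)c_2\tau^2+O(|\tau|^3).$$

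As $tc_2>0$, this is impossible once $\eta$ is below a threshold that does not depend on $t$. ∎

### 4.7 Proof of Theorem 4

Let $v$ be the equilibrium payoff of $r$, and suppose that player 1 attains $\kappa$. Given $\gamma$ and $\delta$, let $U$ be the set of values at states of $\delta$-extensions that have exactly one MPE. Let $K=\operatorname{conv}U$. We use the following rule.

> **(R)** If $w:\mathcal A\to K$, $\|E\|\le\delta$, and the game $(1-\gamma)(r+E)+\gamma w$ has exactly one equilibrium, then its payoff lies in $U$.

To prove (R), write each $w(a)$ as a finite convex combination of points of $U$, and take the disjoint union of the corresponding extensions. Add a state with rewards $r+E$ whose transitions are given by these convex combinations. Condition 2 of Definition 1 is vacuous because $\mathscr G$ has one state.

*Step 1: $K$ contains a fixed segment.* Let $\chi(a)$ be the indicator of $y^1(a^1)<0$, and let $\mu=(\kappa-1)/2$. By uniqueness and regularity, there is $c_0>0$ such that $r-t\chi e_1$ has the unique equilibrium $\mathsf p(r-t\chi e_1)$ for $|t|\le c_0$. By (7), its payoff is $v+t\mu e_1$.

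Shifting the rewards by a constant shows that $v\pm\delta e_1\in U$. Suppose that $v\pm be_1\in K$ with $b>0$, and let $\xi=\min\{2b,(1-\gamma)c_0\}$. Rule (R) with $w=v\pm(b-\xi\chi)e_1$ gives $v\pm b'e_1\in K$, where

$$b'=\gamma(b+\mu\xi)=\min\{\gamma\kappa b,\ \gamma b+(1-\gamma)\gamma\mu c_0\}.$$

For $\gamma>\max\{1/\kappa,1/2\}$, the map $b\mapsto b'$ is continuous and satisfies $b'>b$ on $(0,\gamma\mu c_0)$. Iterating, we get $v\pm b_0e_1\in K$ with $b_0=\mu c_0/2$.

*Step 2: $K$ contains a fixed triangle.* Let $a_*$ maximize $r^2$. Since $\kappa>1$, both players randomize. Since $H_{21}$ is invertible, $r^2$ is not constant on the supports. Hence $r^2(a_*)>v^2$.

Fix $C>\max_i\operatorname{span}(r^i)$ and write $\sigma=(1-\gamma)/\gamma$. Suppose that $u\pm be_1\in K$ with $b\ge\sigma C$. Take

$$w(a)=u+\big(\pm(b-\sigma C)-\sigma C\,\mathbb 1\{a^1\ne a^1_*\}\big)e_1,$$

and let $E$ charge player 2 the amount $\delta$ for every action other than $a_*^2$. Then $a_*^1$ is strictly dominant, and $a_*^2$ is the unique best response to it. By (R), $u'\pm b'e_1\in K$, where $u'=(1-\gamma)r(a_*)+\gamma u$ and $b'=\gamma b-(1-\gamma)C$.

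Starting from $(v,b_0)$, this can be repeated $n$ times as long as $1-\gamma^n\le\tau$, where $\tau=b_0/(b_0+C)$. It gives $v+(1-\gamma^n)(r(a_*)-v)\in K$. If $1-\gamma\le\tau/2$, convexity then gives $v+\frac\tau2(r(a_*)-v)\in K$.

Thus, for $\gamma$ close to 1, the set $K$ contains a nondegenerate triangle $\Delta$ that depends on neither $\gamma$ nor $\delta$. Every point of $K$ is within $\delta$ of $\operatorname{conv}r(\mathcal A)$. It also gives player $i$ at least $m^i-\delta$, because she can always play a myopic best response. Letting $\delta\to0$ shows that $\Delta\subseteq\mathcal F$.

*Step 3: transfers in a half-plane.* Let $\mathsf D(u,\rho)$ denote the closed Euclidean disc with center $u$ and radius $\rho$. Choose $u_0$ and $\rho>0$ such that $\mathsf D(u_0,\rho)\subseteq\Delta$ and $\mathsf D(u,2\rho)\subseteq\mathcal F$ for all $u$ on the segment $[u_0,w_*]$.

We claim that for every unit vector $\lambda$ there is $t:\mathcal A\to\mathbb R^2$ such that $r+t$ has a unique equilibrium, with payoff $z$, and

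$$\lambda\cdot t(a)<0\ \text{ for all }a,\qquad\lambda\cdot z>\max_{u\in\mathcal F}\lambda\cdot u-\rho/2.\tag{11}$$

Suppose first that $\lambda\notin\{-e_1,-e_2\}$. Let $\bar a$ maximize $\lambda\cdot r$. For each $i$, choose $f_i\in\mathbb R^2$ with $f_i^i=-1$ and $\lambda\cdot f_i\le0$. Put

$$t(a)=C\sum_i\mathbb 1\{a^i\ne\bar a^i\}f_i-\rho\lambda/4.$$

Then $\bar a^i$ is strictly dominant for each player, and (11) holds.

Suppose next that $\lambda=-e_i$. Matrix games with unique optimal strategies are dense (Bohnenblust et al., 1950). Choose $t^i(a)\in(0,\rho/4)$ so that $r^i+t^i$ is such a game. Choose the other player's transfers so that $r+t$ is zero-sum. Then $z^i\le m^i+\rho/4$, and (11) holds.

The inequalities (11) are strict. By compactness of the circle, finitely many functions $t$ serve all $\lambda$, with $\lambda\cdot t(a)$ bounded away from zero. Hence, for $\gamma$ close to 1, we have $|\rho\lambda+\sigma t(a)|\le\rho$ for every $\lambda$, its associated $t$, and every $a$.

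*Step 4: moving the disc.* Suppose that $u\in[u_0,w_*]$ and $\mathsf D(u,\rho)\subseteq K$. Apply (R) with $w(a)=u+\rho\lambda+\sigma t(a)$. It gives the point $u'=(1-\gamma)z+\gamma(u+\rho\lambda)\in K$. By (11),

$$\lambda\cdot(u'-u)>\rho+(1-\gamma)\rho/2.$$

This holds for every $\lambda$, and $K$ is convex. So $K$ contains $\mathsf D(u,\rho+(1-\gamma)\rho/4)$. We can therefore move the center along the segment in steps of fixed length, and conclude that $\mathsf D(w_*,\rho)\subseteq K$.

Finally, for $\gamma$ close to 1, the constant $w=w_*+\sigma(w_*-v)$ lies in this disc. Rule (R) gives $(1-\gamma)v+\gamma w=w_*\in U$. None of the lower bounds on $\gamma$ involved $\delta$. ∎

## 5 Numerical examples

### 5.1 A game with no robust equilibrium

Consider a repeated inspection game. The employer (rows) inspects or trusts, and the worker (columns) works or shirks:

$$r=\begin{bmatrix}(3,1)&(-1,0)\\(4,1)&(-2,2)\end{bmatrix}.$$

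In the unique equilibrium both players randomize uniformly, and the value is $(1,1)$. We have $y^1=(3,-2)$ and $y^2=(1,0)$, so $\varrho=5\gamma$. By Propositions 2 and 3, the MPE is robust for $\gamma<1/5$ and is not robust for $\gamma>1/5$. Theorem 4 applies to the interior of the triangle with vertices $(-1,1)$, $(4,1)$ and $(-1,11/6)$.

Raising the employer's payoffs in the first column by $c>0$ leaves the equilibrium unchanged and gives $\varrho=(5+c)\gamma$. Small perturbations of these games give the open sets in Remark 2.

The effect of one bit can be checked by hand. Let $\gamma=0.9$ and $z\in\{\pm1\}$. The bit keeps its value with probability $11/18$ after an inspection, and with probability $7/18$ otherwise. Add $\delta z$ to the employer's reward.

Suppose that she is indifferent at both states, with value $d_0+d_1z$. Averaging her two action values with the weights $(3,-2)$ gives

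$$d_0+d_1z=0.1(1+\delta z)+0.9\,d_0+d_1z,\qquad z=\pm1.$$

This forces $\delta=0$. So for every $\delta\ne0$ and in every MPE, the employer uses a pure action in at least one state.

### 5.2 A robust equilibrium

Subramanian et al. (2021, Sec. 5.1) compute an MPE of a three-state approximate game with $\gamma=0.9$. It is strict and pure at two states and mixed at the third. From their reported values, $y^1\approx(0.60,0.40)$ and $y^2\approx(0.34,0.66)$ at the mixed state. This MPE is therefore a duel, with $\varrho=0.9$. It lies within $O(\delta)$ of an exact MPE of every $\delta$-extension, regardless of the number of states of the extension.

## 6 Conclusion

An MPE remains an approximate equilibrium when nearly irrelevant variables are added to the state, but it need not remain close to an exact one. For almost all games, it does so exactly when it is already isolated among the subgame perfect equilibria, and the amplification rate determines when this happens. For patient players and positive transitions, only duels pass this test.

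Our characterization leaves out a null set of games, which includes the boundary case $\varrho=1$. Theorem 4 is proved only for two-player repeated games. Extending it to more players and states, and deciding whether Theorem 3 holds for three or more players, are natural next questions.

## A Proof of Lemma 5

The exceptional set is semi-algebraic, and side payments change neither the equilibria nor $H$. By Fubini's theorem, it suffices to fix $q$ and regular equilibria $(\pi_s)$, and to prove both assertions for almost every choice of side payments at the states.

*Part 2.* By (6), as the side payments vary, $y^i_s$ ranges affinely over all vectors on the support that sum to one. So each of its entries is a nonzero affine function.

*Part 1.* Suppose that player $j$ randomizes at state $s_j$, for $j=1,2,3$. Let $\mathbf T_i=\bigoplus_sT_{s,i}$, $\mathbf T=\bigoplus_i\mathbf T_i$ and $\mathbf H=\bigoplus_sH_s$. Choose a nonzero $f_j\in T_{s_j,j}$ and put $\xi_j=-\mathbf H^{-1}f_j$. The vectors $\xi_1,\xi_2,\xi_3$ are linearly independent. Since the diagonal blocks of $\mathbf H$ vanish, $\xi_j\notin\mathbf T_j$.

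Let $G_i$ be the derivative at $\pi$ of $\sum_sq^i_s(\pi_s)$, viewed as a linear functional on $\mathbf T$. It vanishes on $\mathbf T_i$, because player $i$ is indifferent on her supports. As the side payments vary, $(G_i)_i$ ranges affinely over all tuples of functionals with this property. Put $Y_{ij}=G_i(\xi_j)$. Then $Y_{ij}$ vanishes identically if and only if $\xi_j\in\mathbf T_i$.

Let $\hat f_j(a^j)=f_j(a^j)-f_j\cdot\pi^j_{s_j}$ and $Z_j=\sum_a\hat f_j(a^j)J_{s_j}(a)$. Column $l$ of $Z_j$ is the rate of change of the payoff vector when a multiple of $\hat f_j(a^j)$ is added to player $l$'s payoff at $s_j$. This addition has mean zero. It does not move the equilibrium if $l\ne j$, and it moves the equilibrium with velocity $\xi_j$ if $l=j$. So column $j$ of $Z_j$ is $(Y_{ij})_i$, and the other columns vanish.

For simultaneously triangularizable matrices, the trace of a product does not depend on the order of the factors. Applying this to $Z_jZ_kZ_jZ_k$ and to $Z_1Z_2Z_3$ gives

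$$Y_{jk}Y_{kj}\,(Y_{jj}Y_{kk}-Y_{jk}Y_{kj})=0\quad(j\ne k),\tag{12}$$

$$Y_{12}Y_{23}Y_{31}=Y_{13}Y_{32}Y_{21}.\tag{13}$$

It remains to show that one of these polynomial equations in $(G_i)_i$ is not an identity.

First, $Y_{jj}Y_{kk}-Y_{jk}Y_{kj}$ is not identically zero. Suppose that it were. Choose $G_k$ with $G_k(\xi_k)=1$, put $t=G_k(\xi_j)$, and let $\xi=\xi_j-t\xi_k$. Then $G_j(\xi)=0$ for every $G_j$, so $\xi\in\mathbf T_j$. For arbitrary $G_j$ and $G_k$, the determinant now equals $-G_j(\xi_k)G_k(\xi)$. Since $\xi\ne0$, we have $\xi\notin\mathbf T_k$, and so $\xi_k\in\mathbf T_j$. But then $\xi_j\in\mathbf T_j$, a contradiction.

Thus, if neither $Y_{jk}$ nor $Y_{kj}$ vanishes identically for some pair, (12) is not an identity. Otherwise, each of the three pairs contains an entry that vanishes identically. Each $\xi_j$ lies in at most one $\mathbf T_i$, so each column contains at most one such entry. These entries are then exactly the three factors on one side of (13). The other side is a nonzero polynomial, so (13) is not an identity. ∎
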